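# Coupling Jordan Miniblocks in Discrete-Time Distributed Observers: Bounds on the Admissible Laplacian Eigenratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed observer of [1] assigns one scalar coupling gain to each unstable Jordan miniblock and leaves the stable ones out of the consensus. We ask whether miniblocks can help one another. On undirected graphs, we let one constant matrix gain, common to all agents, couple stable miniblocks with unstable ones that are observed by the same agents. We then study the largest endpoint ratio of an interval of grounded Laplacian eigenvalues that such a gain can serve. If the coupled miniblocks have distinct eigenvalues and total size $d$, this ratio is determined within a factor $4d^2$ by comparing their characteristic polynomial at $z$ and at $1/z$. An explicit rank-one gain provides the lower bound. For such a group, exponentially unstable and sampled with period $\delta\to0$, we obtain the exact order of the ratio. It is one of $\delta^{-1},\delta^{-3/2},\delta^{-5/3},\dots,\delta^{-2}$, and is selected by the traces of the odd powers of the continuous-time system matrix. Scalar gains always give $\delta^{-1}$.

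## I. Introduction

In distributed state estimation, a sensor that cannot observe an unstable mode must learn it from its neighbors. In discrete time, the coupling must be strong enough for the smallest eigenvalue of a grounded Laplacian, and weak enough for the largest. The ratio $\kappa$ of the largest to the smallest, the *eigenratio*, therefore limits the instability that can be tracked.

Park and Martins [4] avoid this limitation by augmenting the observer state, while Mitra and Sundaram [5] redesign the edge weights. Gao and Yang [3] keep the weights and use one coupling gain in Jordan coordinates. Fattore, Valcher, Gao and Yang [1], [2] allow one scalar gain per unstable miniblock. On an undirected graph, their necessary and sufficient condition for a miniblock with eigenvalue $\lambda$ becomes $|\lambda|<(\kappa+1)/(\kappa-1)$.

The same issue arises in multi-agent consensus. For single-input agents without stable eigenvalues, You and Xie [6] showed that a common static gain exists if and only if the Mahler measure is below $(\kappa+1)/(\kappa-1)$. Gu, Marinovici and Lewis [7] relaxed this requirement by adding a dynamic filter. These conditions involve only the unstable eigenvalues.

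In this paper, we ask what is gained by coupling different miniblocks, *including the stable ones*, without adding a filter. The answer is governed by a quantity that we call the *mirror radius*. For undirected graphs and a common constant gain, we obtain the following results.

- The mirror radius bounds the eigenratio that any gain can serve on a whole interval. For a cyclic group of miniblocks of size $d$, rank-one gains come within a factor $4d^2$ of this bound (Theorem 2).
- The bound is exact for a pair of distinct real eigenvalues (Proposition 3).
- For a cyclic, exponentially unstable group under fast sampling, we find the exact order of the admissible eigenratio, and its leading constant when the trace is positive. We also find the order of the longest feasible sensor chain, with the gain tuned to that chain (Theorem 4).

To the best of our knowledge, these are the first two-sided bounds for static matrix gains that account for stable modes and differ by a factor depending only on the dimension.

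Section II states the problem and Section III contains the results. Section IV revisits the Pendubot of [1], and Section V concludes. Two technical lemmas are proved in the Appendix.

**Notation.** The spectrum and the spectral radius of a square matrix $J$ are $\sigma(J)$ and $\rho(J)$. Its *Mahler measure* $\mathrm M(J)$ is the product of the moduli of its eigenvalues outside the unit disc. A matrix or polynomial is *Schur* if its eigenvalues or zeros lie in the open unit disc. A matrix is *cyclic* if each eigenvalue has a single Jordan miniblock. We write $f\asymp g$ if $f/g$ stays between positive constants, and $f\sim g$ if $f/g\to1$.

## II. Problem set-up

Consider the plant and the $N$ sensors
$$x(t+1)=Ax(t)+Bu(t),\qquad y_i(t)=C_ix(t),$$
with $A$ in real Jordan form. The communication graph has adjacency matrix $\mathcal A$ and Laplacian $\mathcal L$.

**Assumption 1.** For each unstable miniblock there is a nonempty set of *informed* agents, each of which asymptotically reconstructs the corresponding subvector of $x$ from local data.

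**Assumption 2.** The graph is undirected and connected.

Assumption 1 holds under the hypotheses of [1], the informed sets being the sets $\mathcal V_3^{\ell,h_\ell}$ defined there. Every agent can reconstruct the stable subvectors locally.

A *group* is a collection of miniblocks whose unstable members all have the same informed set $\mathcal S$, a proper subset of the agents. Let $J\in\mathbb R^{d\times d}$ be their direct sum, and let $\xi(t+1)=J\xi(t)+B_Ju(t)$ be the corresponding part of the plant. Agents in $\mathcal S$ use their local estimates $\hat\xi_i$. The others run
$$\hat\xi_i(t+1)=J\hat\xi_i(t)+B_Ju(t)+K\sum_j[\mathcal A]_{i,j}\big(\hat\xi_j(t)-\hat\xi_i(t)\big),\tag{1}$$
with $K\in\mathbb R^{d\times d}$. Disjoint groups are treated independently.

The design of [1] corresponds to groups of one unstable miniblock and $K=kJ$. Larger groups need additional states only when the output of an uninformed agent depends on a stable miniblock of the group. That agent then also keeps its local copy, as is done in [1] for partially observed miniblocks.

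Let $\mathcal L_{\mathcal S}$ be the positive definite matrix obtained from $\mathcal L$ by deleting the rows and columns indexed by $\mathcal S$. The errors of the uninformed agents are governed by $I\otimes J-\mathcal L_{\mathcal S}\otimes K$, with an input that tends to zero. They vanish for all initial conditions if and only if $J-\mu K$ is Schur for every $\mu\in\sigma(\mathcal L_{\mathcal S})$.

We call $\kappa>1$ *admissible* for $J$ if some real $K$ makes $J-\mu K$ Schur for all $\mu$ in an interval $[\mu_0,\kappa\mu_0]$, with $\mu_0>0$. Equivalently, one gain serves every graph with $\sigma(\mathcal L_{\mathcal S})$ in that interval. Since $K$ can be rescaled, $\mu_0$ is irrelevant. Our objective is to evaluate
$$\kappa^*(J)\doteq\sup\{\kappa:\kappa\text{ is admissible for }J\}.$$

With each $\kappa$ we associate
$$R\doteq\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \beta\doteq\frac{\kappa+1}{\kappa-1}=\frac{R+R^{-1}}2 .$$
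Thus $\kappa=\coth^2(\frac12\log R)$, and the interval $[\beta-1,\beta+1]$ has ratio $\kappa$. If $\rho(J)>1$, one scalar gain per miniblock suffices exactly when
$$\kappa<\kappa_0(J)\doteq\frac{\rho(J)+1}{\rho(J)-1}.$$

## III. Problem Solution

**The mirror radius:** Let $\chi(z)\doteq\det(zI-J)$, and define
$$r(J)\doteq\max\{|z|:\ |z|\ge1,\ |\chi(z)|\le|\chi(1/z)|\}.$$
This set is compact. It contains the unit circle, because $\chi$ is real, and it contains every unstable eigenvalue. Hence $r(J)\ge\max\{1,\rho(J)\}$. By the following lemma, $r(J)$ can be computed by bisection on a scalar $H_\infty$ test.

**Lemma 1.** For $q>1$, we have $r(J)<q$ if and only if
$$|\chi(z/q)|<|\chi(qz)|\qquad\text{for all }|z|\ge1.\tag{2}$$

*Proof.* By definition, $r(J)<q$ means that $|\chi(1/(qz))|<|\chi(qz)|$ for all $|z|\ge1$. Both this condition and (2) force $\chi(qz)\ne0$ for $|z|\ge1$. The quotients $\chi(1/(qz))/\chi(qz)$ and $\chi(z/q)/\chi(qz)$ are then analytic in that region, including at infinity. Their moduli agree on the unit circle, so the claim follows from the maximum principle. ∎

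**Theorem 2.** Let $J\in\mathbb R^{d\times d}$ and $\kappa>1$.

i) If $\kappa$ is admissible, then $r(J)<R$.

ii) If $J$ is cyclic and $r(J)^{2d}<R$, then $\kappa$ is admissible with a gain of rank at most one.

Consequently, if $J$ is cyclic and $\rho(J)>1$, then
$$\coth^2\big(d\log r(J)\big)\le\kappa^*(J)\le\coth^2\big(\tfrac12\log r(J)\big),\tag{3}$$
and the two bounds differ by a factor of at most $4d^2$.

*Proof.* i) Let $K$ serve $[\beta-1,\beta+1]$, and introduce the matrix polynomial
$$\Phi(v)\doteq v\Big[J-\Big(\beta-\frac{v+v^{-1}}2\Big)K\Big],$$
whose degree is at most two. It satisfies $\Phi(R)=RJ$ and $\Phi(1/R)=J/R$.

For $|v|=1$, the matrix $\Phi(v)$ is Schur. By compactness, there is an integer $l$ such that $\|\Phi(v)^l\|<1$ on the whole unit circle. The maximum principle extends this inequality to the disc. Hence $\Phi(v)$ is Schur for all $|v|\le1$.

Fix $z$ with $|z|\ge1$. The polynomial $g(v)\doteq\det(zI-\Phi(v))$ has degree at most $2d$ and no zeros in $|v|\le1$. Therefore
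$$g(v)=g(0)\prod_{j=1}^{2d}(1-\alpha_jv),\qquad|\alpha_j|<1,$$
where some $\alpha_j$ may vanish. For $|\alpha|<1$,
$$|R-\alpha|^2-|1-\alpha R|^2=(R^2-1)(1-|\alpha|^2)>0.$$
Multiplying over the factors gives $|g(R)|<R^{2d}|g(1/R)|$. Since $g(R)=R^d\chi(z/R)$ and $g(1/R)=R^{-d}\chi(Rz)$, this is (2) with $q=R$.

ii) Set $q\doteq R^{1/(2d)}>r(J)$. For $|\omega|=1$, define on polynomials the degree-preserving operator
$$(\mathcal D_\omega p)(z)\doteq p(qz)-\omega\,p(z/q).$$
By Lemma 1, $\mathcal D_\omega\chi$ is Schur.

These operators also map nonconstant complex Schur polynomials to Schur polynomials. Indeed, if $|\alpha|<1\le|z|$, then
$$|qz-\alpha|^2-|z/q-\alpha|^2=(q-q^{-1})\big[(q+q^{-1})|z|^2-2\,\mathrm{Re}(z\bar\alpha)\big]>0,$$
so every such polynomial satisfies $|p(z/q)|<|p(qz)|$ for $|z|\ge1$.

It follows that $\mathcal D_{\bar\omega}\mathcal D_\omega\chi$ is Schur. Now
$$\tfrac12\mathcal D_{\bar\omega}\mathcal D_\omega\chi=\psi-(\mathrm{Re}\,\omega)\chi,\qquad\psi(z)\doteq\frac{\chi(q^2z)+\chi(z/q^2)}2 .$$
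Thus $\psi-c\chi$ is Schur for every $c\in[-1,1]$.

The leading coefficient of $\psi$ is $\beta$, so $\psi-\beta\chi$ has degree less than $d$. As $J$ is cyclic, $(J,b)$ is reachable for some real vector $b$. By pole placement, there is a real row vector $f$ such that
$$f\,\mathrm{adj}(zI-J)\,b=\psi(z)-\beta\chi(z).\tag{4}$$
For $K=bf$ and $\mu>0$, we obtain
$$\det(zI-J+\mu K)=\chi+\mu(\psi-\beta\chi)=\mu\big[\psi-(\beta-\mu^{-1})\chi\big].$$
This polynomial is Schur for $\mu\in[1/(\beta+1),1/(\beta-1)]$, an interval of ratio $\kappa$.

Finally, (3) follows from $\kappa=\coth^2(\frac12\log R)$. The factor $4d^2$ follows from $\tanh(2d\gamma)\le2d\tanh\gamma$ for $\gamma\geq 0$. ∎

With the gain (4), agent $j$ only needs to broadcast the scalar $f\hat\xi_j$ for the whole group.

**Two exactly solvable cases:** Since $r(J)\ge\rho(J)$, Theorem 2 gives $\kappa_0\le\kappa^*\le\kappa_0^2$ whenever $\rho(J)>1$. Both extremes occur.

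**Proposition 3.**

i) If $\sigma(J)=\{\lambda\}$, with $\lambda$ real and $|\lambda|>1$, then $\kappa^*=\kappa_0$.

ii) Let $d=2$, and let $J$ have distinct real eigenvalues, trace $T$ and determinant $D$. Then admissibility of $\kappa$ is equivalent to $r(J)<R$, and also to
$$|T|<2\beta,\qquad 2\beta^2-1-\beta|T|+D>0.\tag{5}$$
In particular, $\kappa^*=\kappa_0^2$ for $J=\mathrm{diag}\{\lambda,1/\lambda\}$ with $\lambda>1$.

*Proof.* i) The mean of the eigenvalues of $J-\mu K$ is $\lambda(1-k\mu)$, where $k=\mathrm{tr}K/(d\lambda)$. So $J-\mu kJ$ is Schur whenever $J-\mu K$ is.

ii) Admissibility implies $r(J)<R$. This gives $\chi(\pm R)>0$, and Lemma 1 at $z=\pm1$ gives $\chi(\pm R)>|\chi(\pm1/R)|$. Expanding these inequalities yields (5).

Conversely, assume (5). Replacing $J$ by $-J$ if necessary, let $T\ge0$. Set $\alpha\doteq T/(2\beta)\in[0,1)$ and $a\doteq\sqrt{1+(1-\alpha)^2}$, and consider
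$$W(c)\doteq\begin{bmatrix}\alpha c&ac+1\\ \theta(ac-1)&\alpha c\end{bmatrix}.$$
Its characteristic polynomial is
$$(1-\theta)(z-\alpha c)^2+\theta\big[z^2-2\alpha cz+1-2(1-\alpha)c^2\big].\tag{6}$$
The trace of $W(\beta)$ is $T$. Its determinant is $T^2/4>D$ for $\theta=0$, and $1-2\beta^2+\beta T<D$ for $\theta=1$. Hence $W(\beta)$ is similar to $J$ for some $\theta\in(0,1)$.

A real polynomial $z^2-a_1z+a_0$ is Schur exactly in the open triangle $|a_1|-1<a_0<1$. For $|c|\le1$, the polynomial $(z-\alpha c)^2$ lies in this triangle. The bracket in (6) lies in its closure, since $(1-\alpha)c^2+\alpha|c|\le1$. By convexity, $W(c)$ is Schur. Thus $W(\beta-\mu)$, which is affine in $\mu$, is Schur on $[\beta-1,\beta+1]$. ∎

**Sampled plants:** Let $J=e^{\delta F}$, where $\delta>0$ is the sampling period, and set $\tau_l\doteq\mathrm{tr}F^l$. Let $k$ be the smallest odd integer with $\tau_k\neq0$, if there is one. Define $\nu$ as follows.

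| Condition on $F$ | $\nu$ |
|---|---|
| $\tau_1>0$ | $1/2$ |
| $k\ge3$ | $k/(k+1)$ |
| $\tau_1<0$, or $\tau_l=0$ for all odd $l$ | $1$ |

A *chain of length $m$* is a path of $m$ uninformed agents attached at one end to an informed agent, with unit weights. Let $m^*(\delta)$ be the supremum of the lengths for which some gain, possibly depending on $m$, makes the estimation errors of (1) vanish for all initial conditions.

**Theorem 4.** Let $F\in\mathbb R^{d\times d}$ be cyclic and have an eigenvalue with positive real part. As $\delta\to0$, with constants depending on $F$:

i) $\kappa^*(e^{\delta F})\asymp\delta^{-2\nu}$, and rank-one gains attain this order;

ii) if $\tau_1>0$, then $\kappa^*(e^{\delta F})\sim 2d/(\delta\tau_1)$;

iii) $m^*(\delta)\asymp\delta^{-\nu}$.

*Proof.* i) For small $\delta$, the matrix $J$ is cyclic. By Theorem 2, it is enough to show that $\log r(J)\asymp\delta^\nu$. We apply Lemma A.1, in the Appendix, with $P_l=\delta^l\tau_l$ and $\varepsilon=\delta\rho(F)$.

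For the upper bound, take $\gamma=C\delta^\nu$. By (11), condition (9) holds for large $C$ and small $\delta$ in every case:

- If $\tau_1<0$, its left side exceeds $\delta|\tau_1|$, and its right side is at most $2d\rho(F)^3\delta/C^2$.
- If all odd traces vanish, its left side is positive and its right side is zero.
- If $k\ge3$, its left side is asymptotic to $dC^2\delta^{2\nu}/2$, and its right side is at most $2d\rho(F)^kC^{1-k}\delta^{2\nu}$.
- If $\tau_1>0$, its left side is asymptotic to $(dC^2/2-\tau_1)\delta$, and its right side is $O(\delta^2)$.

If $\nu=1$, the lower bound follows from $r(J)\ge\rho(J)$. Otherwise $\nu=k/(k+1)$. Fix $w$ with $\mathrm{Re}\,w>0$, and put $s=\delta^\nu w$ in (8). Near zero, $\varphi^{(k-1)}(s)=(k-1)!\,s^{-k}+O(1)$. By (10) and (11), the terms with $l>k$ contribute $O(\delta^{(k+2)/(k+1)})$. Therefore
$$\delta^{-\nu}U(\delta^\nu w)\ \longrightarrow\ \mathrm{Re}\Big(dw-\frac{2\tau_k}{k}w^{-k}\Big).\tag{7}$$
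Choose $\arg w=0$ if $\tau_k>0$. Choose $\arg w=\pi/k$ if $\tau_k<0$, in which case $k\ge3$. For small $|w|$ the limit is negative, and hence $\log r(J)\ge\delta^\nu\,\mathrm{Re}\,w$ for small $\delta$.

ii) The limit (7) is negative for all $0<w<\sqrt{2\tau_1/d}$. By (3), $\limsup\delta\kappa^*\le2d/\tau_1$.

Conversely, let $\kappa=c/\delta$ with $0<c<2d/\tau_1$, so that $\beta=1+2\delta/c+O(\delta^2)$. Choose $\theta\in(0,1)$ with $\tau_1<2d(1-\theta)/c$. The matrix
$$J_0\doteq\frac{J-(1-\theta)\beta I}{\theta}=I+\frac\delta\theta\Big(F-\frac{2(1-\theta)}cI\Big)+O(\delta^2)$$
is cyclic. The principal logarithms of its eigenvalues are $O(\delta)$, and their sum is at most $-c'\delta$ for some $c'>0$. As in the case $\tau_1<0$ above, Lemma A.1 gives $\log r(J_0)=O(\delta)$.

Since $\log R\asymp\delta^{1/2}$, for small $\delta$ Theorem 2 provides a gain $K_0$ for $J_0$ on $[\beta-1,\beta+1]$. With $K\doteq\theta K_0+(1-\theta)I$,
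$$J-\mu K=\theta(J_0-\mu K_0)+(1-\theta)(\beta-\mu)I,$$
which is Schur on that interval. Hence $\liminf\delta\kappa^*\ge c$.

iii) The grounded Laplacian of the chain has eigenvalues
$$\mu_j=4\sin^2\frac{(2j-1)\pi}{4m+2},\qquad j=1,\dots,m.$$
Their ratio is $O(m^2)$, so the lower bound follows from i). The upper bound is Lemma A.2. ∎

For example, let $F=\mathrm{diag}\{3,-1,-a\}$. For $a=1.5,\ 2,\ 2.5$, the order of $\kappa^*$ is $\delta^{-1},\ \delta^{-3/2},\ \delta^{-2}$, respectively, although the unstable part never changes. Every odd $k$ occurs, as the companion matrix of $s^k-1$ shows.

**Remark 5.** For rank-one gains, the exponent $2d$ in Theorem 2 is optimal within a factor four. The classical gain margin bound [8] states that if $\chi+\mu p$, with $\deg p<d$, is Schur on a positive interval of ratio $\kappa$, then $\mathrm M(J)\le R$. Take $d$ even, $\lambda>1$ and $\chi=(z-\lambda)^{d/2}(z-1/\lambda)^{d/2}$. Then $|\chi(1/z)|=|z|^{-d}|\chi(z)|$, so $r(J)=\lambda$. A rank-one gain therefore requires $r(J)^{d/2}\le R$.

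**Remark 6.** Cyclicity cannot be dropped. Suppose that $\lambda>1$ has $g$ miniblocks and that $K$ serves $[1/\kappa,1]$, with $\kappa\ge2$. The polynomial $\det(\lambda I-J+\mu K)$ is divisible by $\mu^g$. Its modulus is at most $(\lambda+1)^d$ on $[1/2,1]$, which bounds its coefficients, and at least $(\lambda-1)^d$ at $\mu=1/\kappa$. Hence
$$(\lambda-1)^d\le C_d(\lambda+1)^d\kappa^{-g}$$
for a constant $C_d$. For $F=\mathrm{diag}\{1,1,-3\}$, this gives $\kappa^*=O(\delta^{-3/2})$. The cyclic matrix with the same eigenvalues has $\kappa^*\asymp\delta^{-2}$.

**Remark 7.** We can now compare these results with [1] and [6].

The gains of [1] give $\kappa_0\sim2/(\delta\alpha_F)$, where $\alpha_F$ is the largest real part of an eigenvalue of $F$. When the trace is positive, coupling replaces $\alpha_F$ by the mean $\tau_1/d$. Otherwise it improves the order in $\delta$. On the other hand, the condition of [1] also covers directed graphs, and it can be less demanding than Theorem 2 ii). The proof of Proposition 3 i), which is valid for complex $\mu$, shows that on any digraph no common matrix gain improves on [1] for a single real miniblock.

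Theorem 2 also holds for the consensus problem, where $J-\mu K$ is replaced by $J-\mu HK$, provided that $J$ is cyclic and $(J,H)$ is reachable. Indeed, $b$ can then be chosen in the image of $H$. This covers agents with stable modes and several inputs. Under the hypotheses of Theorem 4, the Mahler measure condition of [6] certifies only $\kappa=O(\delta^{-1})$.

**Remark 8.** Several ingredients are classical. The Joukowski substitution and the maximum principle in Theorem 2 i) form the Bernstein–Walsh argument, which by itself gives only $\rho(J)<R$. The operators $\mathcal D_\omega$ are multiplicative versions of de Bruijn's shift operators [9]. The square-root effect for the pair $\lambda,1/\lambda$ is that of Polyak's heavy-ball method [10], with a plant mode acting as the momentum variable.

## IV. Numerical Example

The Pendubot of [1] has eigenvalues $1.042$, $0.9597$ and $0.9991\pm0.0445\mathrm i$, which we treat as exact. Suppose that it is measured only by the informed agent of a chain. The complex pair tolerates eigenratios above $2\cdot10^4$ with a scalar gain. The bottleneck is the eigenvalue $1.042$, for which $\kappa_0\approx48.6$. Chains of lengths $5$ and $6$ have eigenratios $45.5$ and $64.9$, so scalar gains serve at most $5$ uninformed agents.

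We now form the group $J=\mathrm{diag}\{1.042,\ 0.9597\}$, with $T=2.0017$ and $D=1.0000074$. Proposition 3 gives
$$\kappa^*=\frac{T+2}{T-2}\approx2354 .$$
The rank-one gain
$$K=\frac1{0.0823}\begin{bmatrix}1.02158\\-0.940103\end{bmatrix}\begin{bmatrix}1&1\end{bmatrix}$$
yields
$$\det(zI-J+\mu K)=z^2-(2.0017-0.99\mu)z+1.0000074-0.01\mu .$$
This polynomial is Schur for all $\mu\in[0.00173,4]$. The chain of length $37$ has $\mu_1\approx0.001754$ and $\mu_{37}<4$. Thus $37$ uninformed agents can be served, with the same observer order and the same number of transmitted scalars. Convergence is slow this close to the threshold.

## V. Conclusions

We have shown that coupling Jordan miniblocks, stable ones included, can substantially enlarge the class of undirected networks on which a common constant gain works. For cyclic groups, the mirror radius determines the admissible eigenratio within a factor $4d^2$. Under fast sampling, it yields the exact order of that eigenratio in terms of odd power traces.

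Three questions remain open: the best dimension factor for gains of unrestricted rank, a matching criterion for non-cyclic groups, and the extension to complex Laplacian spectra.

## Appendix

**Lemma A.1.** Let the real matrix $J$ have eigenvalues $e^{s_1},\dots,e^{s_d}$, where the list $(s_j)$ is closed under conjugation. Set $P_l\doteq\sum_js_j^l$, $\varepsilon\doteq\max_j|s_j|$ and $\varphi(s)\doteq\frac12\coth(s/2)$. For $\mathrm{Re}\,s>\varepsilon$,
$$U(s)\doteq\log\left|\frac{\chi(e^s)}{\chi(e^{-s})}\right|=d\,\mathrm{Re}\,s-2\sum_{l\text{ odd}}\frac{P_l}{l!}\,\mathrm{Re}\,\varphi^{(l-1)}(s).\tag{8}$$
Moreover, $\log r(J)<\gamma$ whenever $\gamma>\varepsilon$ and
$$d\gamma\tanh(\gamma/2)-P_1>\sum_{l\ge3,\ l\text{ odd}}|P_l|\gamma^{1-l}.\tag{9}$$

*Proof.* Factoring $\chi$ gives
$$U(s)=d\,\mathrm{Re}\,s+\sum_j\log\left|\frac{\sinh((s-s_j)/2)}{\sinh((s+s_j)/2)}\right|.$$
In the right half-plane, $\log\sinh(s/2)$ has an analytic branch with derivative $\varphi$. Its Taylor expansion at $s$ gives (8), since the $P_l$ are real.

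Write $a=\mathrm{Re}\,s$. The function $\varphi(s)=\frac12+\sum_{j\ge1}e^{-js}$ satisfies $0<\mathrm{Re}\,\varphi(s)\le\varphi(a)$. Carathéodory's coefficient inequality, on the disc with center $s$ and radius $a$, gives
$$|\varphi^{(l-1)}(s)|\le2(l-1)!\,a^{1-l}\,\mathrm{Re}\,\varphi(s),\qquad l\ge2.\tag{10}$$
Consequently,
$$\frac{U(s)}{2\,\mathrm{Re}\,\varphi(s)}\ge da\tanh(a/2)-P_1-\sum_{l\ge3,\ l\text{ odd}}|P_l|a^{1-l}.$$
The right side increases with $a$. So (9) implies $U(s)>0$ for all $\mathrm{Re}\,s\ge\gamma$, which is the claim. ∎

Since $|P_l|\le d\varepsilon^l$, we also have, for odd $l_0$ and $\gamma\ge2\varepsilon$,
$$\sum_{l\ge l_0,\ l\text{ odd}}|P_l|\gamma^{1-l}\le2d\,\varepsilon^{l_0}\gamma^{1-l_0}.\tag{11}$$

**Lemma A.2.** Under the hypotheses of Theorem 4, $m^*(\delta)=O(\delta^{-\nu})$.

*Proof.* Otherwise there is a sequence with $\delta\to0$ and $m\delta^\nu\to\infty$, and gains $K$ such that every $J-\mu_jK$ is Schur. Set $\eta\doteq\delta^{2\nu}$. Along the sequence, the points $\mu_j$ become dense in $[0,4]$, the points $\mu_j/\eta$ become dense in $[0,1]$, and $\mu_1/\eta\to0$.

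We use the following consequence of Lagrange interpolation: polynomials of bounded degree that are uniformly bounded on sets becoming dense in an interval have bounded coefficients.

Let $\zeta_i(\mu)$ be the eigenvalues of $J-I-\mu K$. Then $S_l(\mu)\doteq\sum_i\zeta_i(\mu)^l$ is a real polynomial of degree at most $l$, with $|S_l(\mu_j)|\le2^ld$. Hence, for each fixed $l$, uniformly on $[0,4]$,
$$S_l(\mu)=\delta^l\tau_l+O(\delta^{l+1})+O(\mu).\tag{12}$$
At each $\mu_j$, all the $\zeta_i$ have negative real part. At these points, therefore,
$$|\mathrm{Re}\,\zeta_i|\le|S_1|,\qquad\sum_i|\zeta_i|^2=2\sum_i(\mathrm{Re}\,\zeta_i)^2-S_2\le2S_1^2+|S_2|.\tag{13}$$

*Case $\tau_1>0$.* Here $\mu_1=o(\delta)$. By (12), eventually $S_1(\mu_1)>0$, a contradiction.

*Case $k\ge3$.* By (12) and (13), both $|\mathrm{Re}\,\zeta_i|$ and $|\zeta_i|^2$ are $O(\mu_j+\delta^2)$ at $\mu_j$. For odd $k$, we have $|\mathrm{Re}\,\zeta^k|\le k|\mathrm{Re}\,\zeta|\,|\zeta|^{k-1}$. Since $\eta^{(k+1)/2}=\delta^k$, the polynomial $Q(w)\doteq\delta^{-k}S_k(\eta w)$ satisfies
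$$|Q(w)|\le C\,(w+\delta^2/\eta)^{(k+1)/2}\qquad\text{at }w=\mu_j/\eta .$$
As $\delta^2/\eta\to0$, its coefficients are bounded and $Q(\mu_1/\eta)\to0$. Hence $Q(0)\to0$. But $Q(0)\to\tau_k\ne0$.

*Case $\nu=1$.* For $\mu_j\le\eta=\delta^2$, relations (12) and (13) give $\zeta_i(\mu_j)=O(\delta)$. The polynomials $\delta^{-l}S_l(\eta w)$, $l=1,\dots,d$, therefore have bounded coefficients. It follows that $\delta^{-l}S_l(\mu_1)\to\tau_l$. By Newton's identities, the numbers $\zeta_i(\mu_1)/\delta$ converge, as an unordered list, to the eigenvalues of $F$. They all have negative real part, whereas an eigenvalue of $F$ has positive real part. This is again a contradiction. ∎

## References

[1] G. Fattore, M. E. Valcher, R. Gao and G.-H. Yang, "Distributed state estimation of discrete-time LTI systems via Jordan canonical representation," arXiv:2603.10656, 2026.

[2] G. Fattore, M. E. Valcher, R. Gao and G.-H. Yang, "Distributed observer design for discrete-time LTI systems via Jordan canonical form," arXiv:2605.00210, 2026.

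[3] R. Gao and G.-H. Yang, 2025, reference 2 of [1]; cited here as described in [1], [2].

[4] S. Park and N. C. Martins, "Design of distributed LTI observers for state omniscience," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[5] A. Mitra and S. Sundaram, "Distributed observers for LTI systems," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[6] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Automat. Control*, vol. 56, pp. 2262–2275, 2011.

[7] G. Gu, L. Marinovici and F. L. Lewis, "Consensusability of discrete-time dynamic multiagent systems," *IEEE Trans. Automat. Control*, vol. 57, pp. 2085–2089, 2012.

[8] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[9] N. G. de Bruijn, "The roots of trigonometric integrals," *Duke Math. J.*, vol. 17, 1950.

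[10] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, 1964.
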